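# Exact posterior sampling for tall data at constant cost per draw: Beyond the Bernstein–von Mises regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling can make the cost of a posterior draw independent of the sample size $n$ when the posterior is close to a Gaussian. Bardenet, Doucet and Holmes (2017) left it as an open challenge to achieve such gains when this approximation is poor. We answer the question for smooth models of fixed dimension. If the loss is $s$-Hölder in a bounded $d$-dimensional parameter and a bounded $p$-dimensional observation, and $s\ge d+p$, then $N$ exact and independent posterior draws can be generated with $O(n+N)$ expected operations. The data are arbitrary, and the posterior may be multimodal or concentrate along a singular set. The threshold $s=d+p$ is sharp, and in a range below it we determine the optimal cost up to a logarithmic factor. The main tool is a rejection sampler for polynomial potentials whose acceptance probability is bounded from below uniformly in the temperature. The result covers Bayesian neural networks with smooth activation functions. For a single ReLU neuron, in contrast, the exponent of $n$ must grow linearly with $d$ under the randomized exponential time hypothesis.

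## 1 Introduction

Bayesian inference on large data sets is expensive because each evaluation of the posterior density involves all $n$ observations. A standard Metropolis–Hastings chain therefore needs at least of order $nN$ operations for $N$ draws. In a conjugate model, a sufficient statistic is computed once and the cost is of order $n+N$. We study how far this behavior extends when the data are *tall*, that is, when the model is fixed and $n$ is large.

The usual way to lower the cost is to evaluate the likelihood on mini-batches. With a Taylor expansion around the posterior mode as a control variate, a bounded number of observations per iteration can suffice (Bardenet et al., 2017), even without changing the invariant distribution (Cornish et al., 2019). These guarantees rely on the posterior concentrating around one point at rate $n^{-1/2}$, as it does under the Bernstein–von Mises theorem. Bardenet et al. (2017) point out that a Gaussian approximation is then already accurate and cheap. They leave open whether comparable gains are possible when it is poor.

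For mixtures, neural networks and other singular models, the Gaussian approximation can fail at every sample size (Watanabe, 2009). Two difficulties then arise. No single expansion is accurate on the bulk of the posterior. Moreover, cheap iterations do not imply cheap draws, since a chain has to cross barriers between modes and travel along thin, curved ridges.

We remove both difficulties for smooth models. After a preprocessing step with $O(n)$ operations, our algorithm returns exact, independent posterior draws in constant expected time each. It requires no identifiability, convexity, concentration or distributional assumption. The loss only has to be Hölder smooth of order $s\ge d+p$ on a compact domain, where $d$ and $p$ are the dimensions of the parameter and of an observation. Conversely, for every $s<d+p$, generating $n$ draws requires $n^{1+c}$ loss evaluations in the worst case, for some $c>0$. We also obtain the marginal likelihood in linear time and, for analytic losses, a sequential sampler with polylogarithmic cost per observation.

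The algorithm replaces the empirical risk by a piecewise polynomial, samples from the resulting surrogate posterior, and removes the approximation error with a mini-batch. The second step is the crucial one. We partition the level sets of the polynomial according to the lengths of their successive one-dimensional fibers. This gives only polylogarithmically many pieces per polynomial. However thin or curved a piece is, it can be sampled one coordinate at a time.

Our results concern the order of the cost in $n$ and $N$. The constants from our proof grow faster than exponentially in $d$, so the algorithm is not a practical method for high-dimensional models.

**Related literature.** Subsampling samplers have been developed by Maclaurin and Adams (2014), Quiroz et al. (2019), Bierkens et al. (2019), Cornish et al. (2019) and Prado et al. (2024), among others. Zhao and Tang (2026) consider approximations for non-smooth losses, and Chen et al. (2026) give high-accuracy samplers for log-concave finite sums. To our knowledge, no earlier method achieves a total cost of $O(n+N)$ for general smooth posteriors. The lower bounds of Johndrow et al. (2020) and Zhang et al. (2020) restrict the summaries of the data available to the chain and do not apply to our sampler.

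Polynomial summaries of the data were used by Huggins et al. (2017) for generalized linear models. Holzmüller and Bach (2023) determine how many evaluations of a smooth potential are needed for sampling, and they ask whether the optimal rate is attainable in polynomial time. Corollary 9 answers the sampling part of their question.

Volumes of semialgebraic sets have been approximated by Koiran (1995) and Lairez et al. (2019), and decompositions with polylogarithmically many charts appear in Binyamini and Novikov (2019). Sorting points by the dyadic size of their fibers is a standard combinatorial device, see Alon et al. (2007). We combine it with quantifier elimination to obtain an exact sampler.

**Organization.** Section 2 constructs the algorithm. Section 3 states the upper and lower bounds, and Section 4 applies them to neural networks. Section 5 concludes. All proofs are collected in Section 6.

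## 2 An exact sampler for Gibbs posteriors

Let $d,p\ge1$, $m:=d+p$ and $\Theta:=[0,1)^d$. We observe arbitrary points $\mathcal D_n=(z_1,\dots,z_n)$ in $[0,1]^p$. For a loss $\ell\colon[0,1]^m\to\mathbb R$ we set
$$\ell_i(\theta):=\ell(\theta,z_i),\qquad R_n(\theta):=\frac1n\sum_{i=1}^n\ell_i(\theta).$$
Other boxes reduce to this case by rescaling.

Distances and Lipschitz constants refer to the maximum norm, and $|\cdot|_2$ is the Euclidean norm. For $s>0$ and $k=\lceil s\rceil-1$, the Hölder ball $\mathcal C^s([0,1]^m,B)$ contains the functions whose partial derivatives of order at most $k$ are bounded by $B$ and whose derivatives of order $k$ are $(s-k)$-Hölder with constant $B$. Dyadic intervals are of the form $[j2^{-l},(j+1)2^{-l})$. We write $a\vee b=\max\{a,b\}$.

### 2.1 Posterior distribution and computational cost

With the uniform prior and inverse temperature $\lambda>0$, the Gibbs posterior is
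$$\Pi_\lambda(\mathrm d\theta\mid\mathcal D_n)=Z_\lambda^{-1}e^{-\lambda R_n(\theta)}\,\mathrm d\theta,\qquad Z_\lambda:=\int_\Theta e^{-\lambda R_n(\theta)}\,\mathrm d\theta .$$
For a negative log-likelihood and $\lambda=n$, this is the Bayesian posterior and $Z_n$ is the marginal likelihood.

We count operations on real numbers. The following have unit cost: arithmetic, comparisons, $\exp$ and $\log$, rounding of polynomially bounded numbers, memory access, a uniform random variable, an evaluation of $\ell$, and the extraction of a real root of a univariate polynomial. Root extraction is needed only for bounded degree and can be avoided at the price of a logarithmic factor. Proposition 8 treats finite precision.

### 2.2 A piecewise polynomial surrogate

Let $M$ be a power of two and divide $[0,1]^m$ into cells of side length $1/M$. On each cell, let $\tilde\ell$ be the tensor Lagrange interpolant of $\ell$ at $q+1$ equispaced nodes per coordinate. Write $\tilde\ell_i:=\tilde\ell(\cdot,z_i)$ and $\tilde R_n:=\frac1n\sum_i\tilde\ell_i$.

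**Lemma 1.** *Let $\ell\in\mathcal C^s([0,1]^m,B)$ and $q=\lceil s\rceil$. With $C_0:=(1+2^{qm})e^m$ we have*
$$\|\ell-\tilde\ell\|_\infty\le C_0BM^{-s}.$$
*On each of the $M^d$ cells of $\Theta$, the function $\tilde R_n$ is a polynomial of degree at most $dq$, bounded by $O(B)$ and with Lipschitz constant $O(BM)$. All these polynomials can be computed with one pass over the data and $O(n+M^m)$ operations. A single value $\tilde\ell_i(\theta)$ costs $O(1)$ operations.*

### 2.3 Sampling from the surrogate posterior

We have to sample from a density proportional to $e^{-P}$, where $P=\lambda\tilde R_n$ is piecewise polynomial with large coefficients. Envelopes built from convex pieces are too expensive. For instance, $P(\theta)=n(|\theta|_2^2-\frac14)^2$ confines the mass to a spherical shell of width $n^{-1/2}$. Convex subsets of this shell have diameter $O(n^{-1/4})$, so filling it takes at least of order $n^{(d-1)/4}$ of them. We use curved pieces instead.

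A set has *complexity* at most $D\ge2$ if it is described by a Boolean formula of length at most $D$ in polynomial inequalities of degree at most $D$. For $A\subseteq\mathbb R^j$ and $u\in\mathbb R^{j-1}$, let $A(u):=\{t:(u,t)\in A\}$ be the fiber over $u$. Fix $b\in\mathbb N$. An interval $I\subseteq[0,1)$, possibly a single point, has *scale* $l\in\{0,\dots,b-1\}$ if $2^{-l-1}<|I|\le2^{-l}$. It has scale $b$ if $|I|\le2^{-b}$.

Let $S\subseteq\Theta$ have complexity at most $D$ and let $a\in\{0,\dots,b\}^d$. Starting from $A_d:=S$, define for $j=d,\dots,1$
$$
\begin{aligned}
F_j&:=\{(u,t)\in A_j:\text{ the connected component of $t$ in $A_j(u)$ has scale }a_j\},\\
A_{j-1}&:=\{u:F_j(u)\neq\emptyset\}.
\end{aligned}\tag{2.1}
$$
We call $a$ *active* if $F_1\ne\emptyset$. Put $|a|:=\sum_ja_j$ and
$$T_a:=\{\theta:(\theta_1,\dots,\theta_j)\in F_j\text{ for all }j=1,\dots,d\}.$$

**Lemma 2.** *There are a constant $C=C(d)$ and an integer $K=K(d,D)\le D^C$ such that:*

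*(a) The sets $T_a$ with active $a$ partition $S$.*

*(b) $\sum_{a\text{ active}}2^{-|a|}\le2^d\operatorname{vol}(S)+d\,2^{d-1-b}$.*

*(c) Every fiber $F_j(u)$ meets at most $K$ dyadic intervals of length $2^{-a_j}$.*

*(d) For each $a$, we can compute descriptions of $F_1,\dots,F_d$ of complexity at most $D^C$, and decide whether $a$ is active, with $D^C$ operations. Given $u$, the intervals in (c) can be listed with $D^C$ operations, or with $bD^C$ operations without root extraction.*

This leads to the following *coordinatewise proposal* for given $S$ and $a$. For $j=1,\dots,d$, list the dyadic intervals of length $2^{-a_j}$ that meet $F_j(\theta_1,\dots,\theta_{j-1})$. Choose an index uniformly from $\{1,\dots,K\}$ and draw $\theta_j$ uniformly from the interval with that index. The proposal fails if the list has no such entry or if $(\theta_1,\dots,\theta_j)\notin F_j$. Step $j$ has the constant density $2^{a_j}/K$ on the fiber, so the output has the sub-probability density
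$$K^{-d}\,2^{|a|}\,\mathbf 1_{T_a}(\theta).\tag{2.2}$$

We apply this to the level sets of $P$. With $P_0:=\lfloor\inf_\Theta P\rfloor$, define for each cell $\Omega$ of $\Theta$
$$S_{\Omega,k}:=\{\theta\in\Omega:k\le P(\theta)-P_0<k+1\}\quad(0\le k<b),\qquad S_{\Omega,b}:=\{\theta\in\Omega:P(\theta)-P_0\ge b\}.$$
Give the triple $(\Omega,k,a)$ the weight $e^{-k}2^{-|a|}$ if $a$ is active for $S_{\Omega,k}$, and weight zero otherwise. Let $W$ be the total weight. A *trial* selects a triple with probability proportional to its weight, runs the coordinatewise proposal, and keeps the result with probability $e^{k+P_0-P(\theta)}$. The same $K$ is used for all triples.

**Proposition 3** (Polynomial potentials). *Let $D\ge2$ and $\Lambda\ge M\vee2$. On each cell, let $P$ be a given polynomial of degree at most $D$ that is bounded by $\Lambda$ in absolute value and $\Lambda$-Lipschitz. Choose $b$ with $2^b\ge e^2(d+1)\Lambda^{2d}$. There is a constant $C=C(d)$ such that, after a deterministic preprocessing with $M^db^{d+1}D^C$ operations, a trial costs $D^C$ operations, or $bD^C$ without root extraction. Its output has the sub-probability density*
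$$K^{-d}W^{-1}e^{P_0-P(\theta)},\qquad\theta\in\Theta,$$
*and it succeeds with probability at least $\frac14(2K)^{-d}$.*

The size of $P$ thus enters only logarithmically through $b$. It does not affect the bound on the success probability.

### 2.4 Mini-batch correction

Suppose that for some $\gamma\in(0,\frac12]$
$$|\ell_i(\theta)-\tilde\ell_i(\theta)|\le\gamma/\lambda\qquad\text{for all }i\text{ and }\theta.\tag{2.3}$$
Set $\rho:=2\gamma/n$ and
$$r_i(\theta):=\frac{\lambda(\ell_i(\theta)-\tilde\ell_i(\theta))+\gamma}{n}\in[0,\rho].$$
We include each index in a batch independently with probability $\rho$. Each member $i$ of the batch independently vetoes the proposal $\theta$ with probability $(1-e^{-r_i(\theta)})/\rho$.

**Lemma 4.** *Under (2.3), the probability that $\theta$ is not vetoed equals*
$$\exp\big(-\gamma-\lambda(R_n(\theta)-\tilde R_n(\theta))\big)\ge e^{-1}.$$
*The batch has expected size $2\gamma$ and can be generated with $O(1)$ expected operations.*

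This is a rejection-sampling form of the factorized acceptance step of Cornish et al. (2019). The proof sums out the Bernoulli inclusion variables, as in Maclaurin and Adams (2014) and Bieringer et al. (2023, Section 2.2).

> **Algorithm 1** (Exact posterior sampler)
>
> **Input:** data $\mathcal D_n$, inverse temperature $\lambda$, tolerance $\gamma\in(0,\frac12]$, smoothness parameters $s,B$.
>
> **Preprocessing:**
> 1. Let $M$ be the smallest power of two with $C_0BM^{-s}\le\gamma/\lambda$ and compute $P=\lambda\tilde R_n$.
> 2. Run the preprocessing of Proposition 3 with the smallest admissible $b$.
>
> **For each draw,** repeat the following round until it produces an output:
>
> 3. Run a trial. If it fails, end the round.
> 4. If the trial returns $\theta$, draw a batch. Output $\theta$ unless it is vetoed.

## 3 Computational guarantees and their optimality

We first bound the cost of Algorithm 1. We then show that its smoothness requirement cannot be relaxed, and finally turn to sequentially arriving data.

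### 3.1 Upper bound

**Assumption A.** *We have $\ell\in\mathcal C^s([0,1]^{d+p},B)$ for known $s>0$ and $B\ge1$.*

Unless stated otherwise, constants depend only on $d,p,s$ and $B$.

**Theorem 5** (Exact sampling at constant cost). *Grant Assumption A and let $\lambda\ge2$ and $\gamma\in(0,\frac12]$. For every data set, Algorithm 1 has the following properties.*

*(a) The preprocessing reads each observation once and takes $O\big(n+(\lambda/\gamma)^{(d+p)/s}\big)$ operations.*

*(b) The draws are independent and have exactly the law $\Pi_\lambda(\cdot\mid\mathcal D_n)$.*

*(c) Each draw takes $O(1)$ expected operations. With probability at least $1-2\gamma$ it reads no observation.*

*In particular, if $s\ge d+p$ and $\lambda=n$, then $N$ exact independent draws cost $O(n+N)$ expected operations.*

**Remark 6.** For $s>d+p$ and $\lambda=n$, the choice $\gamma=\frac12n^{1-s/(d+p)}$ keeps the preprocessing linear, while the probability that a draw uses the data tends to zero. A prior with an evaluable density between two positive constants can be handled by one more rejection step.

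In singular models, the Laplace approximation of $\log Z_n$ can be wrong by a term of order $\log n$ (Watanabe, 2009). The sampler provides a replacement.

**Corollary 7** (Marginal likelihood). *The preprocessing in Theorem 5 determines $\log Z_\lambda$ up to an additive constant. For $\varepsilon,\delta\in(0,1)$, another $O(\varepsilon^{-2}\log(2/\delta))$ expected operations yield an estimate of $Z_\lambda$ with relative error at most $\varepsilon$ with probability at least $1-\delta$.*

The efficiency of the method does not rest on exact real arithmetic.

**Proposition 8** (Finite precision). *Grant Assumption A with $s\ge d+p$. Let $\lambda=n$, fix $\kappa>0$ and let $N\le n^\kappa$. Suppose that the data are dyadic numbers with $O(\log n)$ bits, and that $\ell$ can be evaluated at rational points to $k$ bits in time polynomial in $k$ and the input length. For large $n$, a randomized random-access machine can output $N$ points with $(n+N)(\log n)^{O(1)}$ expected bit operations such that, under a suitable coupling with $N$ independent posterior draws, all distances are at most $n^{-\kappa}$ with probability at least $1-n^{-\kappa}$.*

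Proposition 3 also applies to potentials that are not sums over data.

**Corollary 9** (Smooth potentials). *Let $f\in\mathcal C^s([0,1]^d,B)$ with $B\ge1$, and let $Q\ge2$. After $O(Q)$ evaluations of $f$ and $O(Q\log^{d+1}(BQ))$ operations, one can sample in $O(1)$ expected operations from a distribution whose log-density is uniformly within $O(BQ^{-s/d})$ of that of $e^{-f}/\int e^{-f}$. The constants depend only on $d$ and $s$.*

This is the rate that Holzmüller and Bach (2023) show to be optimal for deterministic evaluation points when computation is unrestricted. Here it is attained in nearly linear time.

### 3.2 The smoothness threshold

In the lower bound, an algorithm knows the data and may perform arbitrary computations. It learns about $\ell$ only through evaluations, which may also return derivatives.

**Theorem 10** (Cost below the threshold). *Let $d\vee p\le s<m=d+p$, $B\ge1$ and $\lambda=n$. There is a constant $c>0$ such that the following holds for large $n$.*

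*(a) There is a data set with the following property. Suppose that, for every $\ell\in\mathcal C^s([0,1]^m,B)$, an algorithm outputs $n$ points whose joint law is within total variation distance $\frac12$ of $\Pi_n(\cdot\mid\mathcal D_n)^{\otimes n}$. Then, for some such $\ell$, its expected number of evaluations is at least*
$$c\,n^{3m/(2s+m)}.$$

*(b) For every data set and every such $\ell$, one can generate $n$ points with joint total variation error $O(n^{-3})$ using $O(n^{3m/(2s+m)}\log n)$ expected operations.*

*For $0<s<d\vee p$, statement (a) holds with $d\vee p$ in place of $s$ in the exponent.*

The exponent exceeds one precisely when $s<m$. Hence **the cost $O(n+N)$ is attainable uniformly over a Hölder ball if and only if $s\ge d+p$.** Allowing approximate draws does not move this threshold.

### 3.3 Sequential sampling

For analytic models, the surrogate can be made small enough to be rebuilt after every observation. No regularity in $z$ is needed, and the observations may lie in any set.

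**Assumption B.** *There are $r,B>0$ such that every $\ell(\cdot,z)$ extends to a holomorphic function bounded by $B$ on $\{\theta\in\mathbb C^d:\operatorname{dist}(\theta,[0,1]^d)<r\}$.*

**Theorem 11** (Sequential sampling). *Grant Assumption B and fix $\kappa>0$ and a horizon $n\ge2$. One can maintain a summary of $O(\log^dn)$ numbers with $O(\log^dn)$ operations per observation such that, at every time $t\le n$, an exact draw from $\Pi_t(\cdot\mid\mathcal D_t)$ costs $O(\log^Cn)$ expected operations, where $C=C(d)$. A draw uses anything beyond the summary with probability at most $n^{-\kappa}$. If the observations are discarded, the summary alone gives a draw with total variation error at most $n^{-\kappa}$. The implicit constants depend only on $d,r,B$ and $\kappa$.*

Lee et al. (2019) obtain polylogarithmic updates, with polynomial dependence on $d$, for convex losses under concentration assumptions. Theorem 11 dispenses with both convexity and concentration when $d$ is fixed.

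## 4 Application to Bayesian neural networks

Let $f_\theta$ be a feedforward network with a fixed architecture and a uniform prior on a box of weights. The observations $z_i=(x_i,y_i)$ lie in a fixed box. We use the squared loss $(y-f_\theta(x))^2$ or the logistic loss $\log(1+e^{f_\theta(x)})-yf_\theta(x)$.

### 4.1 Smooth activation functions

Symmetries and redundant neurons can produce several modes and singular ridges. Neither affects our bounds.

**Corollary 12.** *Let the activation function be infinitely differentiable, fix $\kappa\ge1$ and let $2\le\lambda\le n^\kappa$. For every data set, $N$ exact independent draws from $\Pi_\lambda(\cdot\mid\mathcal D_n)$ cost $O(n+N)$ expected operations, and each draw reads an observation with probability at most $n^{-\kappa}$. The constants depend only on the model and on $\kappa$. If the activation function is real analytic, as are tanh, the logistic function, softplus and GELU, then Theorem 11 applies as well.*

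### 4.2 ReLU activation

The lower bound in Theorem 10 treats the loss as a black box. A lack of smoothness is also an obstacle in an explicit model. Write $u_+:=u\vee0$ and consider a single neuron with
$$\ell(\theta,(x,y))=\big(y-\langle\theta,x\rangle_+\big)^2,\qquad\theta\in[0,1]^d,\quad x\in[-1,1]^d,\quad y\in\{-1,1\}.\tag{4.1}$$
The randomized exponential time hypothesis states that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $v$ variables in time $O(2^{cv})$.

**Theorem 13** (ReLU neuron). *Assume the randomized exponential time hypothesis and let $\lambda=n$. There is no randomized algorithm with expected running time $h(d)\,n^{o(d)}$, for a computable function $h$, that solves the following task. Given $n$ observations with rational entries of $O(\log n)$ bits, output a point that can be coupled with a draw from the posterior of (4.1) so that their distance is at most $1/n$ with probability at least $\frac12$.*

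The loss (4.1) is Lipschitz, so Theorem 5 gives a cost of $n^{O(d)}$. An exponent linear in $d$ is therefore the right order. For softplus, Proposition 8 gives exponent one in every dimension. Our reduction adapts the hardness results for ReLU optimization by Froese et al. (2022, 2025) to bounded weights and the temperature of the Bayesian posterior.

## 5 Conclusion

For a fixed smooth model, exact posterior sampling has the same order of cost as in a conjugate model: one linear pass, followed by constant work per draw. A Gaussian approximation is not needed for this. Over Hölder classes, the deciding condition is $s\ge d+p$.

The dependence on the dimension remains open. Our constants come from repeated quantifier elimination, and the results give no useful bound when $n$ is only moderately large relative to $d$. It would be interesting to know whether the constants in Proposition 3 can be made singly exponential in a power of $d$.

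## 6 Proofs

The upper bounds rest on the decomposition in Lemma 2, which we prove in Section 6.1. It yields Proposition 3 in Section 6.2. Together with Lemmas 1 and 4, this gives Theorem 5 in Section 6.3. Theorem 10 is proved in Section 6.4, and the remaining results of Sections 3 and 4 follow in Sections 6.5 and 6.6. The elementary Lemmas 1 and 4 are verified last.

### 6.1 Decomposition by fiber lengths

We use quantifier elimination in a fixed number of variables, see Renegar (1992) or Basu et al. (2006, Theorem 14.16).

**Lemma 14.** *For each $v$ there is a constant $C$ with the following property. Consider a prenex first-order formula over the reals with at most $v$ variables, free or bound, whose length and polynomial degrees are at most $D\ge2$. With $D^C$ arithmetic operations and comparisons one can compute an equivalent quantifier-free formula whose length and degrees are at most $D^C$. In particular, a formula without free variables can be decided at this cost.*

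*Proof of Lemma 2.* (a) The set $A_j$ depends only on $a_{j+1},\dots,a_d$. For fixed values of these indices, the sets $F_j$ obtained from $a_j=0,\dots,b$ partition $A_j$. A point $\theta\in S=A_d$ therefore lies in $F_d$ for exactly one $a_d$. For this value, $(\theta_1,\dots,\theta_{d-1})\in A_{d-1}$, so it lies in $F_{d-1}$ for exactly one $a_{d-1}$. Continuing, we find exactly one $a$ with $\theta\in T_a$. This $a$ is active because $\theta_1\in F_1$. Conversely, $T_a\subseteq F_d\subseteq S$.

(b) Let $a$ be active with $a_j<b$ for all $j$. Every non-empty fiber $F_j(u)$ contains a whole component of $A_j(u)$, so its measure exceeds $2^{-a_j-1}$. This applies to $F_1$. For $j\ge2$ it applies to every $u\in F_{j-1}$, because $F_{j-1}\subseteq A_{j-1}$. Fubini's theorem gives
$$\operatorname{vol}(T_a)\ge2^{-d}2^{-|a|}.$$
By (a), these vectors contribute at most $2^d\operatorname{vol}(S)$ to the sum. The vectors with some entry equal to $b$ contribute at most
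$$d\,2^{-b}\Big(\sum_{l\ge0}2^{-l}\Big)^{d-1}=d\,2^{d-1-b}.$$

(c) and (d). A point $(u,t)$ belongs to $A_j$, with a component of length greater than $r$, if and only if
$$\exists v\,\exists w\,\forall y:\quad v\le t\le w\ \wedge\ w-v>r\ \wedge\ \big(v\le y\le w\Rightarrow(u,y)\in A_j\big).$$
Thus $F_j$ is a Boolean combination of $A_j$ and at most two such conditions, and $A_{j-1}$ is obtained from $F_j$ by one existential quantifier. We apply Lemma 14 at most $3d$ times, each time with at most $d+3$ variables. This computes all sets in (2.1), and decides activity, with $D^{C'}$ operations and complexity at most $D':=D^{C'}$, where $C'=C'(d)$.

For fixed $u$, the fiber $F_j(u)$ is described by at most $D'$ univariate polynomials of degree at most $D'$. Those that do not vanish identically have at most $D'^2$ real roots in total. So the fiber has at most $2D'^2+1$ components. Each is a component of $A_j(u)$ of length at most $2^{-a_j}$ and meets at most two dyadic intervals of that length. This proves (c) with $K=\lceil4D'^2+2\rceil$.

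To list the intervals, we compute and sort the roots, test membership at and between them, and round the endpoints of the components. Without root extraction, we descend the tree of dyadic intervals and retain those that meet the fiber, which Lemma 14 decides. There are at most $b$ levels, and at most $K$ intervals are retained on each. ∎

### 6.2 Proof of Proposition 3

The integer $P_0$ is found by binary search, using Lemma 14 on each cell. There are $M^d(b+1)^{d+1}$ triples, and each $S_{\Omega,k}$ has complexity $O(D)$. We apply Lemma 2(d) to every triple and store the results. An alias table (Vose, 1991) is built in time linear in the number of triples and selects one in constant time. This proves the cost bounds.

By (2.2) and Lemma 2(a), the output of a trial has the sub-probability density
$$\sum_{\Omega,k}\ \sum_{a\text{ active}}\frac{e^{-k}2^{-|a|}}{W}\cdot\frac{2^{|a|}}{K^d}\mathbf 1_{T_a}(\theta)\cdot e^{k+P_0-P(\theta)}=\frac{e^{P_0-P(\theta)}}{K^dW},$$
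where $T_a$ refers to the decomposition of $S_{\Omega,k}$. The success probability is therefore $Z/(K^dW)$ with $Z:=\int_\Theta e^{P_0-P}$.

For $k<b$ we have $e^{-k}\le e\cdot e^{P_0-P}$ on $S_{\Omega,k}$. Lemma 2(b) and $\sum_{k\ge0}e^{-k}\le2$ yield
$$W\le\sum_{\Omega,k}e^{-k}\big(2^d\operatorname{vol}(S_{\Omega,k})+d\,2^{d-1-b}\big)\le2^d\big(eZ+e^{-b}+dM^d2^{-b}\big).$$
There is a point with $P<P_0+1$. Since $\Lambda\ge M$, it lies in a cube of side length $1/\Lambda$ contained in its cell, and $P<P_0+2$ on this cube. Hence $Z\ge e^{-2}\Lambda^{-d}$. The choice of $b$ gives
$$e^{-b}+dM^d2^{-b}\le(d+1)\Lambda^d2^{-b}\le e^{-2}\Lambda^{-d}\le Z.$$
We conclude that $W\le2^d(e+1)Z\le4\cdot2^dZ$. ∎

### 6.3 Proof of Theorem 5

By Lemma 1, the choice of $M$ ensures (2.3). We have $M=O((\lambda/\gamma)^{1/s})$ and $\lambda\le M^s$. Proposition 3 applies to $P=\lambda\tilde R_n$ with $D=dq\vee2$ and $\Lambda=O(\lambda M)$. Thus $K=O(1)$ and $b=O(\log M)$. Since $p\ge1$, the preprocessing costs
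$$O(n+M^m+M^d\log^{d+1}M)=O(n+M^m),$$
which is (a).

By Proposition 3 and Lemma 4, the output of one round has the sub-probability density
$$\frac{e^{P_0-\lambda\tilde R_n(\theta)}}{K^dW}\;e^{-\gamma-\lambda(R_n(\theta)-\tilde R_n(\theta))}=\frac{e^{P_0-\gamma}}{K^dW}\,e^{-\lambda R_n(\theta)}.$$
Its success probability is
$$\alpha=\frac{e^{P_0-\gamma}Z_\lambda}{K^dW}\ge\frac1{4e(2K)^d}.\tag{6.1}$$
The preprocessing is deterministic, so the rounds are independent and identically distributed. The outputs of the successful rounds are therefore independent with law $\Pi_\lambda(\cdot\mid\mathcal D_n)$. This proves (b).

Each round has expected cost $O(1)$. By Wald's identity and (6.1), so does each draw. Finally, the first batch generated during a draw is empty with probability at least $1-2\gamma$. In that case the proposal is output without reading an observation. This proves (c). The last claim follows with $\gamma=\frac12$. ∎

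### 6.4 Proof of Theorem 10

#### 6.4.1 Lower bound

We use an array of bumps with random signs, as is customary for parametric integration (Heinrich and Sindambiwe, 1999). We show that $n$ posterior draws are strongly correlated with the row sums of the array. An algorithm can reproduce this correlation only by inspecting a constant fraction of the signs.

*Construction.* Let $\varphi\not\equiv0$ be smooth and supported in $(0,1)^d$, with $|\varphi|\le1$, and let it change sign under $\theta_1\mapsto1-\theta_1$. Put $v:=\int\varphi^2\in(0,1]$. Let $\psi$ be smooth, supported in $(0,1)^p$ and equal to one at the center. For a small constant $c_1>0$, set
$$M:=\lfloor c_1n^{3/(2s+m)}\rfloor,\qquad J:=M^d,\qquad H:=M^p,\qquad\varepsilon:=\sqrt{J/n}.$$
Since $3(d\vee p)<2s+m$, both $J/n$ and $H/n$ tend to zero polynomially.

Let $\varphi_1,\dots,\varphi_J$ and $\psi_1,\dots,\psi_H$ be the copies of $\varphi$ and $\psi$ rescaled to the cells of side length $1/M$, with unchanged height. For $\sigma\in\{-1,1\}^{J\times H}$ define
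$$\ell_\sigma(\theta,z):=\eta\sum_{j,k}\sigma_{jk}\varphi_j(\theta)\psi_k(z),\qquad\eta:=\frac{\varepsilon}{\lfloor n/H\rfloor\sqrt H}\le2M^{m/2}n^{-3/2}.$$
The bumps have disjoint supports, so the Hölder norm of $\ell_\sigma$ is $O(\eta M^s)=O(c_1^{s+m/2})$. It is at most $B$ if $c_1$ is small.

The data set contains $\lfloor n/H\rfloor$ copies of the center of each of the $H$ cells. The remaining points are placed at the origin, where the loss vanishes. Then
$$nR_n(\theta)=\varepsilon\sum_{j=1}^J\xi_j\varphi_j(\theta),\qquad\xi_j:=H^{-1/2}\sum_{k=1}^H\sigma_{jk}.$$
Let the signs be independent and uniform. For points $\theta^{(1)},\dots,\theta^{(n)}$, define $\bar\varphi\in\mathbb R^J$ by $\bar\varphi_j:=\frac1n\sum_t\varphi_j(\theta^{(t)})$. Set $u:=\bar\varphi/|\bar\varphi|_2$, with $u:=0$ if $\bar\varphi=0$.

*Posterior draws.* By the inequalities of Hoeffding and Chebyshev, the event
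$$\max_j|\xi_j|\le\log n,\qquad J/2\le|\xi|_2^2\le2J$$
has probability tending to one. Fix $\sigma$ in this event. Then $|nR_n|\le\varepsilon\log n\to0$, so the posterior density is at most $2$ for large $n$. By the antisymmetry of $\varphi$, the posterior mean of $\varphi_j$ is
$$\mu_j=-\frac1{JZ_n}\int\varphi\sinh(\varepsilon\xi_j\varphi)=-\beta_j\frac{\varepsilon v\xi_j}{J}\qquad\text{with }\beta_j\in[\tfrac12,2].$$
For $n$ independent posterior draws, $\sum_j\varphi_j^2\le1$ and $\varepsilon^2=J/n$ give
$$\mathbb E|\bar\varphi|_2^2\le|\mu|_2^2+\frac1n\le\frac9n,\qquad\mathbb E\langle\xi,\bar\varphi\rangle\le-\frac{\varepsilon v}4,\qquad\operatorname{Var}\langle\xi,\bar\varphi\rangle\le\frac{2v|\xi|_2^2}{nJ}\le\frac{4v}n .$$
Hence $|\bar\varphi|_2>9/\sqrt n$ has probability at most $\frac19$, and $|\langle\xi,\bar\varphi\rangle|<\varepsilon v/8$ has probability at most $256/(vJ)$. For large $n$, the event
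$$|\langle\xi,u\rangle|\ge v\sqrt J/72$$
thus has probability at least $\frac34$ under the joint law of $\sigma$ and the posterior draws. For the output of the algorithm it has probability at least $\frac14$. Consequently, this output satisfies
$$\mathbb E\langle\xi,u\rangle^2\ge v^2J/144^2.\tag{6.2}$$

*Evaluations.* An evaluation of $\ell_\sigma$ and its derivatives depends on at most one sign. We may assume that this sign is revealed. Let $Q$ be the expected number of evaluations, and let $\zeta_j$ be $H^{-1/2}$ times the sum of the revealed signs in row $j$. Each newly revealed sign increases $|\zeta|_2^2$ by $1/H$ in conditional expectation. At most $JH$ signs are revealed, so optional stopping gives $\mathbb E|\zeta|_2^2\le Q/H$ at termination.

Given the internal randomness and the revealed signs, $u$ is fixed and the other signs remain independent and uniform. Therefore
$$\mathbb E\langle\xi,u\rangle^2\le\mathbb E\big[\langle\zeta,u\rangle^2+|u|_2^2\big]\le Q/H+1.$$
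With (6.2) we obtain $Q\ge H(v^2J/144^2-1)$, which is of order $M^m$. Some $\sigma$ attains at least this average, and (a) follows.

For $s<d\vee p$ we use the construction for smoothness $d\vee p$. Its losses also belong to $\mathcal C^s([0,1]^m,B)$ when $c_1$ is small. ∎

#### 6.4.2 Upper bound

Let $M$ be a power of two of order $n^{3/(2s+m)}$, and let $\tilde\ell$ be the corresponding interpolant. The residuals $e_i:=n(\ell_i-\tilde\ell_i)$ are bounded by $\Delta:=C_0BnM^{-s}$, and their average is $E:=nR_n-n\tilde R_n$. Put $g:=\lceil10\Delta^2\log n\rceil$. By Hoeffding's inequality, the average of $g$ independently and uniformly chosen residuals at a fixed $\theta$ is within one of $E(\theta)$, except with probability $2n^{-5}$.

Let $M'\ge M$ be a power of two of order $n^{1/s}$, which is possible because $s<m$. Interpolation in $\theta$ on the cells of side length $1/M'$ reproduces $\tilde R_n$, if boundary nodes are evaluated with the polynomial of the cell in question. By the error bound of Lemma 1 in dimension $d$, it approximates $E$ uniformly within $O(1)$.

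There are $O(M'^d)=O(n)$ nodes, since $s\ge d$. We estimate $E$ at each node from $g$ residuals and let $\hat E$ interpolate these estimates. With probability $1-O(n^{-4})$,
$$\|\hat E-E\|_\infty\le c_2-1\tag{6.3}$$
for a known constant $c_2>1$.

We propose $\theta$ from the density proportional to $\exp(-n\tilde R_n-\hat E)$ using Proposition 3, with bounded degree and $\Lambda$ polynomial in $n$. For the correction we use a Poisson product (Beskos et al., 2006) with clipped estimates, compare Chen et al. (2026). Let $Y_1,Y_2,\dots$ be independent copies of an average of $g$ residuals at $\theta$ minus $\hat E(\theta)$, clipped to $[-c_2,c_2]$. Draw $L\sim\operatorname{Poisson}(2c_2)$ and accept $\theta$ with probability
$$\prod_{l=1}^L\Big(\frac12-\frac{Y_l}{2c_2}\Big).$$
Given $\theta$, the acceptance probability is $\exp(-c_2-\mathbb EY_1)\ge e^{-2c_2}$.

On the event (6.3), clipping occurs with probability at most $2n^{-5}$ and changes the value by at most $2\Delta=O(n)$. Thus $\mathbb EY_1=E(\theta)-\hat E(\theta)+O(n^{-4})$ uniformly in $\theta$. Given $\hat E$, the accepted points are independent, and their density is within a factor $\exp(O(n^{-4}))$ of the posterior density. The joint error of $n$ draws is therefore $O(n^{-3})$. The expected cost is
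$$O\big(M^m+ng+n\log^{d+1}n\big)=O\big(n^{3m/(2s+m)}\log n\big),$$
because $n\Delta^2$ is of order $n^3M^{-2s}$, which is of order $M^m$. ∎

### 6.5 Remaining proofs for Section 3

#### 6.5.1 Proof of Corollary 7

By (6.1), $Z_\lambda=\alpha K^dWe^{\gamma-P_0}$. All factors except $\alpha$ are known after the preprocessing, and $\alpha$ lies between a positive constant and one. By Hoeffding's inequality, the success frequency in $O(\varepsilon^{-2}\log(2/\delta))$ rounds estimates $\alpha$ to the required accuracy. ∎

#### 6.5.2 Proof of Proposition 8

Put $\delta:=n^{-2\kappa-2}$, and let $\ell'$ be a dyadic evaluation of $\ell$ with $O(\log n)$ bits and error at most $\delta$. We run Algorithm 1 for $\ell'$ without root extraction, with $\gamma=\frac12$ and with $M$ doubled. Then (2.3) holds for $\ell'$ and large $n$. We increase $b=O(\log n)$ until $2^{-b}\le\delta$, and draw the coordinates from the grid $2^{-b}\mathbb Z\cap[0,1)$.

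Formula (2.2) uses only that the reference measure is a product whose factors give mass $2^{-l}$ to each dyadic interval of length $2^{-l}$, for $l\le b$. It therefore holds for the uniform measure on the grid. The function $P$ varies by at most one on each grid cube, so the success probability of a trial decreases by at most a factor $e$. The algorithm thus samples exactly from the distribution on the grid with weights $\exp(-\sum_i\ell'(\theta,z_i))$, in $O(1)$ expected rounds.

Since $\ell$ is Lipschitz, the normalized weights agree with the posterior masses of the grid cubes up to factors $\exp(O(n\delta))$. This gives the coupling, with failure probability $O(Nn\delta)=O(n^{-\kappa-1})$.

Apart from exponentials and logarithms, all numbers are rationals with $O(\log n)$ bits. Indeed, they arise from computations of bounded length on such numbers and from sums of polynomially many terms with a common denominator. Exponentials and logarithms only determine the probabilities of discrete choices, namely the triple, the acceptance decisions and the batch indices. Each choice can be made with total variation error at most $\delta$ at polylogarithmic cost. There are $O(N)$ choices in expectation, so this adds an error of $O(N\delta)$. The success probability of a round stays bounded from below. ∎

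#### 6.5.3 Proof of Corollary 9

Interpolate $f$ at a resolution $M$ of order $Q^{1/d}$. As in Lemma 1, the interpolant $P$ satisfies $\|P-f\|_\infty=O(BQ^{-s/d})$. Proposition 3 applies with bounded degree and $\Lambda=O(BM)$. The two normalized log-densities differ by at most $2\|P-f\|_\infty$. ∎

#### 6.5.4 Proof of Theorem 11

Fix a power of two $M$ with $Mr\ge2^{d+2}$. We interpolate each $\ell_i$ in $\theta$ only, with degree $q$ per coordinate. By Cauchy's estimates, the Taylor polynomial of total degree $q$ at a corner of a cell has, on that cell, an error of at most
$$B\sum_{\nu\in\mathbb N_0^d:\ |\nu|>q}(Mr)^{-|\nu|}\le B\,2^{-(d+1)q}\sum_{\nu\in\mathbb N_0^d}2^{-|\nu|}=B\,2^{d-(d+1)q}.$$
The interpolation operator reproduces this polynomial and has norm at most $2^{dq}$ by (6.4) below. Hence $\|\ell_i-\tilde\ell_i\|_\infty\le2^{d+1-q}B$. With $\gamma:=n^{-\kappa}/2$, some $q=O(\log n)$ makes this at most $\gamma/n$.

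The summary consists of the running sums $\sum_{i\le t}\ell_i$ at the $M^d(q+1)^d$ nodes. It determines $P=\sum_{i\le t}\tilde\ell_i$, which is bounded by $n2^{dq}B$. By Markov's inequality for polynomials, its Lipschitz constant on each cell is at most $2dq^2M$ times this bound. Proposition 3 therefore applies with $D=O(\log n)$ and $b=O(\log n)$. Its preprocessing, the cost of a trial without root extraction, and the expected number of trials are all polylogarithmic.

Condition (2.3) holds with sample size and inverse temperature equal to $t$. Exactness follows as in Section 6.3. With probability at least $1-2\gamma$, the first successful trial is output without reading an observation. This also bounds the total variation distance between the surrogate and the posterior by $2\gamma=n^{-\kappa}$. ∎

### 6.6 Proofs for Section 4

#### 6.6.1 Proof of Corollary 12

The loss is infinitely differentiable on a compact box, so after rescaling Assumption A holds for every $s$. Apply Theorem 5 with $\gamma=n^{-\kappa}/2$ and $s=2\kappa m$. For an analytic activation, the loss is jointly real analytic near the box. By compactness it has a bounded holomorphic extension to a complex neighborhood of the box, which gives Assumption B. ∎

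#### 6.6.2 Proof of Theorem 13

Chen et al. (2006) show that deciding whether a graph on $V$ vertices has a $k$-clique in time $h(k)V^{o(k)}$ contradicts the exponential time hypothesis. Their deterministic reduction also applies to bounded-error algorithms under the randomized hypothesis. We reduce this problem to sampling.

Take a graph with vertices $0,\dots,V-1$ and write $v\sim w$ for adjacency. Let $d=k+1$, $\theta=(\theta_0,\dots,\theta_k)$ and $\Gamma:=k(k+1)/2$. Consider the tent function
$$\tau(u):=(1-|u|)_+=(u+1)_+-2u_++(u-1)_+.$$
For $\theta_0>0$, set $t_i:=V\theta_i/\theta_0$ and
$$G(\theta):=\theta_0\Big(\sum_{i=1}^k\sum_{v=0}^{V-1}\tau\big(4V(t_i-v)\big)+\sum_{1\le i<j\le k}\ \sum_{(v,w):\,v\sim w}\tau\big(4(Vt_i+t_j-Vv-w)\big)\Big).$$
Each of the $\Gamma$ inner sums takes values in $[0,1]$, because its tents have disjoint supports. In particular, $G$ extends continuously by zero to $\theta_0=0$.

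A clique $v_1,\dots,v_k$ gives $G=\Gamma$ at $\theta=(1,v_1/V,\dots,v_k/V)$. Conversely, suppose that $G(\theta)>\Gamma-1$ for some $\theta\in[0,1]^d$. Then all inner sums are positive. Each $t_i$ is within $1/(4V)$ of a vertex $v_i$, so $Vt_i+t_j$ is within $\frac12$ of the integer $Vv_i+v_j$. It is also within $\frac14$ of an integer $Vv+w$ with $v\sim w$. These integers coincide, whence $v_i\sim v_j$. Rounding the $t_i$ thus gives a clique.

By positive homogeneity,
$$G(\theta)=\sum_{l=1}^Ay_l\langle\theta,x_l\rangle_+$$
with $A\le4\Gamma V^2$, signs $y_l$ and integer vectors $x_l$ of $\ell^1$-norm at most $12V^2$. Hence $G$ is Lipschitz with constant $12AV^2\le48\Gamma V^4$. For $\eta:=(1152\,\Gamma V^6)^{-1}$, the observations $(\eta x_l,y_l)$ have total loss
$$A-2\eta\big(G(\theta)-g(\theta)\big),\qquad g(\theta):=\frac\eta2\sum_{l=1}^A\langle\theta,x_l\rangle_+^2\in\big[0,\tfrac14\big].$$
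Repeat each observation $V/(2\eta)=576\,\Gamma V^7$ times. Then $n=576\,\Gamma V^7A=O(\Gamma^2V^9)$, and the posterior density is proportional to $\exp(V(G-g))$.

Suppose there is a clique. Then $G\ge\Gamma-\frac14$ on a cube of side length $(192\,\Gamma V^4)^{-1}$, and
$$\Pi_n\big(G\le\Gamma-\tfrac34\,\big|\,\mathcal D_n\big)\le(192\,\Gamma V^4)^d\,e^{-V/4}.$$
This is at most $\frac14$ once $V$ exceeds a computable function of $k$, which we ensure by adding isolated vertices.

Project the output of the sampler onto $[0,1]^d$. Moving $\theta$ by $1/n$ changes $G$ by at most $12AV^2/n\le\frac14$. The output therefore satisfies $G>\Gamma-1$, and reveals a clique, with probability at least $\frac14$. We stop each run after eight times the bound on its expected running time, repeat a constant number of times, and verify the candidates. Since $n=O(\Gamma^2V^9)$ and $d=k+1$, a running time of $h(d)n^{o(d)}$ would decide the clique problem in time $h'(k)V^{o(k)}$. ∎

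### 6.7 Proofs of the auxiliary results

#### 6.7.1 Proof of Lemma 1

Let $L_0,\dots,L_q$ be the Lagrange polynomials for the nodes $0,\dots,q$. For $x\in[0,q]$ and $1\le j\le q$, at least $j+1$ nodes are within distance $j$ of $x$. Hence $\prod_{j\ne i}|x-j|\le q!$ and
$$\sum_{i=0}^q|L_i(x)|\le\sum_{i=0}^q\frac{q!}{i!\,(q-i)!}=2^q.\tag{6.4}$$
Tensor interpolation on a cell thus has norm at most $2^{qm}$. It reproduces the Taylor polynomial of degree $k=\lceil s\rceil-1$, whose error is at most $(m^k/k!)BM^{-s}\le e^mBM^{-s}$. This gives the error bound.

Let $u_\alpha$ and $v_\beta$ be the cellwise Lagrange basis functions in $\theta$ and $z$, extended by zero, with nodes $\theta_\alpha$ and $z'_\beta$. Then
$$\tilde R_n(\theta)=\sum_\alpha u_\alpha(\theta)\sum_\beta\omega_\beta\,\ell(\theta_\alpha,z'_\beta),\qquad\omega_\beta:=\frac1n\sum_{i=1}^nv_\beta(z_i).$$
Each observation contributes to $(q+1)^p$ weights, and there are $O(M^m)$ pairs $(\alpha,\beta)$. A single value of $\tilde\ell$ involves $(q+1)^m$ nodes. Finally, on its cell each $u_\alpha$ is bounded by $O(1)$ and has Lipschitz constant $O(M)$, while $\sum_\beta|\omega_\beta|\le2^{qp}$. This gives the bounds on $\tilde R_n$. ∎

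#### 6.7.2 Proof of Lemma 4

Since $0\le1-e^{-r_i}\le r_i\le\rho\le1$, all probabilities are well defined. By independence, the probability of no veto is
$$\prod_{i=1}^n\Big(1-\rho\,\frac{1-e^{-r_i(\theta)}}{\rho}\Big)=\exp\Big(-\sum_{i=1}^nr_i(\theta)\Big).$$
Here $\sum_ir_i=\gamma+\lambda(R_n-\tilde R_n)\le2\gamma\le1$. The batch has expected size $n\rho=2\gamma$. The gaps between its indices are independent geometric variables, each of which is generated by inversion in constant time. ∎
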